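# Instrumented compositional filter for regression analysis of absolute abundances from microbiome compositions

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** The compositional knockoff filter screens the taxa, renormalizes those retained, and fits them without the sum-to-zero constraint. Its false discovery rate (FDR) guarantee assumes that the constraint is true and that screening misses nothing. We ask what the renormalized data can deliver when both conditions fail, in a linear model for unobserved log absolute abundances. We assume instead that the discarded abundances are independent of the retained composition, which holds for every screening outcome if the taxa are independent. The renormalized composition is then an instrumental variable. Under finite variances and for almost every weighting, it is a relevant instrument whenever any function of the retained composition is. Among four or more independent taxa, a single taxon that is not log-normal identifies every coefficient, whereas log-normal taxa with normal errors identify none. We propose a filter that controls the FDR in finite samples under the independence condition, without sparsity, a null reference taxon or known distributions. For independent taxa satisfying moment and non-log-normality conditions, and screened sets of size at most $n_1^\tau$ with $\tau<1/2$, we derive its detection threshold from $n_1$ selection samples. For sparse effects and normal errors, measuring the absolute abundances in those samples cannot improve the leading constant.

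**KEY WORDS:** Absolute abundance; Compositional screening; FDR control; Instrumental variable; Log-contrast model; Permutation test.

## 1. Introduction

Sequencing measures the proportions of microbial taxa, while a host may respond to their amounts. The log-contrast model (Aitchison and Bacon-Shone, 1984; Lin et al., 2014) reconciles the two by making the coefficients sum to zero, so that the unknown microbial load cancels. Srinivasan, Xue and Zhan (2021) built the compositional knockoff filter (CKF) on this model. CKF screens the taxa on part of the sample, divides the retained proportions by their sum, and applies the knockoff filter with the constraint removed. It controls the FDR provided that screening retains every signal.

The last two operations raise a question. If a signal is missed, the retained coefficients need not sum to zero. If the response depends on the load, neither does the full coefficient vector. What does the renormalized composition then tell us about the coefficients, and can it still support FDR control?

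Existing approaches do not settle this. Barber and Candès (2019) allow imperfect screening by controlling errors for the coefficients of the reduced model. After renormalization these can all be nonzero, even for independent taxa (Section 4). Bhaduri, Ma and Janson (2025) point out the reliance of CKF on screening and develop tests that avoid it, but their target is a Markov boundary among the relative abundances. Marginal methods for absolute abundance typically require a reference set of null taxa (Brill, Amir and Heller, 2022) or that most taxa be null (Zhou et al., 2022).

We propose to use the renormalized composition as an instrument, and call the resulting procedure the instrumented compositional filter (ICF). Its key assumption is that the discarded abundances are independent of the retained composition. The discarded taxa may have arbitrarily many effects of any size.

The paper makes three contributions. First, under finite variances, almost every weighted renormalization is a relevant instrument whenever one exists. For three or more independent retained taxa, the only obstruction is joint log-normality. Second, ICF controls the FDR in finite samples under a condition implied both by the key assumption and by the assumptions of CKF. Third, we obtain its detection threshold under moment conditions and a bound on the screened set. For independent taxa that stay away from log-normality, with sparse effects and normal errors, this threshold is optimal to first order even among procedures that observe absolute abundances.

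Several ideas are borrowed. Identification through non-normality goes back to Geary (1942) and Reiersøl (1950), and Lewbel (1997) constructs instruments from higher moments. Independence of size and shape was studied by Lukacs (1955) and Mosimann (1970). Our test applies the permutation-augmented regression of Guan (2024) to the approach of Anderson and Rubin (1949); see Tuvaandorj (2021) for other permutation versions of the latter. We have not found the identification of these coefficients by renormalization, the resulting FDR guarantee, or the sharp threshold in earlier work.

Section 2 presents the method and Section 3 its theory. Section 4 treats the Dirichlet and logistic normal designs, and Section 5 discusses limitations. All proofs are in the Supporting Information.

## 2. Instrumented Compositional Filter

### 2.1 Absolute Abundance Model

Let $A_1,\dots,A_p>0$ be absolute abundances, $L_j=\log A_j$ and $X_j=A_j/\sum_lA_l$. We observe $n$ independent copies of $(X,Y)$, where

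$$Y=\beta_0+\sum_{j=1}^p\beta_jL_j+\varepsilon \tag{1}$$

and $\varepsilon$ is independent of $L$. Taxon $j$ is null if $\beta_j=0$. When $\sum_{j=1}^p\beta_j=0$, this is the log-contrast model. We do not impose that constraint.

### 2.2 Renormalization as an Instrument

Apply any screening rule to $n_0$ samples, leaving $n_1=n-n_0$ for selection. We condition on the screening samples and label the retained set $S=\{1,\dots,k\}$, with $2\le k<p$. For weights $w\in(0,\infty)^k$ and $j\le k$, define

$$X_j^*=\frac{X_j}{\sum_{l\le k}X_l},\qquad Z_j=\log\frac{w_jX_j^*}{\sum_{l\le k}w_lX_l^*},\qquad V_j=\log X_j-\frac1{p-k}\sum_{m>k}\log X_m .$$

Equal weights give the design used by CKF. The observed variable $V_j$ equals $L_j-R$, where $R$ is the average of $L_{k+1},\dots,L_p$. With $B=\sum_{j\le k}\beta_j$, model (1) becomes

$$Y=\beta_S'V+\xi,\qquad \xi=\beta_0+BR+\sum_{m>k}\beta_mL_m+\varepsilon. \tag{2}$$

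**ASSUMPTION 1:** $\xi$ is independent of $X^*$.

This holds in either of two situations.

(i) The coefficients sum to zero and screening misses no signal, as for CKF. Then $\xi=\beta_0+\varepsilon$.

(ii) The vector $(L_m)_{m>k}$ is independent of $X^*$. Then $\beta$ is unrestricted.

Situation (ii) covers every screening outcome for independent taxa. It also covers independent modules of taxa that are retained or discarded whole, with arbitrary dependence inside each module. It persists if all abundances are multiplied by a common independent factor.

In general $V$ is correlated with $\xi$, so least squares in (2) is biased. The log-ratios of the retained taxa are valid instruments, but they span only $k-1$ dimensions. The vector $Z$ may supply the missing one, because the logarithm of a sum is not linear in the logarithms. Call a square-integrable $k$-vector $f(X^*)$ *relevant* if $\mathrm{Cov}\{f(X^*),V\}$ is nonsingular. If $Z$ is relevant, Assumption 1 holds and $Y$ has finite variance, then

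$$\beta_S=\mathrm{Cov}(Z,V)^{-1}\mathrm{Cov}(Z,Y). \tag{3}$$

### 2.3 Controlled Variable Selection

The instrument may be weak, so we do not base tests on an estimate of (3). Boldface denotes evaluation on the $n_1$ selection samples. For $j\le k$, choose any $a\in S\setminus\{j\}$ and put

$$H=\mathrm{span}\{\mathbf 1,\mathbf Z_1,\dots,\mathbf Z_k\},\qquad N_j=\mathrm{span}\{\mathbf 1,\ \mathbf Z_l-\mathbf Z_a: l\in S\setminus\{j\}\},\qquad \mathbf y(b)=\mathbf Y-b\mathbf V_a .$$

If $\beta_j=0$, then $\mathbf y(B)-\boldsymbol\xi\in N_j$. Thus $B$ is the only nuisance parameter that projection does not remove. Draw independent uniform permutation matrices $\Pi_1,\dots,\Pi_M$ and set

$$C_j(b)=\#\{m:\mathrm{dist}(\mathbf y(b),H+\Pi_mN_j)\ge\mathrm{dist}(\mathbf y(b),N_j+\Pi_mH)\},$$

$$P_j=\min\Big\{1,\ \frac{2\{1+\max_{b\in\mathbb R}C_j(b)\}}{M+1}\Big\}. \tag{4}$$

Each comparison is a quadratic inequality in $b$, so the maximum is found exactly by sorting at most $2M$ roots. The two subspaces have dimension at most $2k-1$. They are therefore proper subspaces when $k\le n_1/2$, the size condition of CKF.

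**Algorithm 1** Instrumented Compositional Filter (ICF)

**Input:** Data, FDR level $q\in(0,1)$, $n_0$, $M$, and weights $w$ chosen independently of the selection samples.

**Output:** Selection set $\hat S$.

1. **Screening Step:** Obtain $S$ from $n_0$ samples by any rule.
2. **Selection Step:**
   - (a) Compute $\mathbf Z$, $\mathbf V$ and $P_1,\dots,P_k$ on the remaining samples.
   - (b) With $c_k=\sum_{i\le k}1/i$, let $r$ be the largest index such that the $r$th smallest p-value is at most $qr/(kc_k)$, or zero if there is none.
   - (c) Return $\hat S=\{j:P_j\le qr/(kc_k)\}$.

## 3. Theoretical Properties

### 3.1 Identification Properties of Renormalization

We first show that no other function of the retained composition succeeds where generic renormalization fails.

**THEOREM 1:** *Suppose $V$ has finite second moments.*

*(a) If $E(d'V\mid X^*)$ is constant for some $d\ne0$, then no function of $X^*$ is relevant. Otherwise $Z$ is relevant for Lebesgue-almost every $w$.*

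*(b) Suppose also that $k\ge3$, that $L_1,\dots,L_k$ are independent with finite positive variances, and that $R$ is independent of $X^*$. Then the first alternative in (a) holds if and only if $L_1,\dots,L_k$ are all normal.*

Part (a) allows arbitrary dependence. Part (b) rests on a characterization of the normal law in Kagan, Linnik and Rao (1973), whose short proof we include.

**COROLLARY 1:** *Consider models (1) with $p\ge4$ in which $L_1,\dots,L_p$ are independent, and they and $\varepsilon$ have finite positive variances.*

*(a) If at least one $L_j$ is not normal, the law of $(X,Y)$ determines all of $\beta_1,\dots,\beta_p$.*

*(b) If all $L_j$ and $\varepsilon$ are normal, it determines none of them.*

*(c) Suppose in (b) that the $L_j$ are standard normal and $p$ is even. Let $\beta_j=t\neq0$ for half of the taxa and $\beta_j=0$ for the rest. At this model, any procedure based on $(X,Y)$ that controls the FDR at level $q$ over the class has $P(\hat S\neq\emptyset)\le2q$, for all $n$ and $t$.*

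For independent taxa, then, the sum-to-zero constraint is needed for identification only in the log-normal case.

### 3.2 FDR Control Properties

**LEMMA 1:** *Under Assumption 1, if $\beta_j=0$, then $P(P_j\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$.*

**THEOREM 2:** *If Assumption 1 holds for the screened set, then for all $n_1$, $M$ and $w$,*

$$E\left[\frac{|\{j\in\hat S:\beta_j=0\}|}{|\hat S|\vee1}\ \middle|\ \text{screening samples}\right]\le q .$$

*In particular, for independent taxa the FDR is at most $q$ for every screening rule and every $\beta$.*

No moments are required, and $Z$ need not be relevant. A weak instrument affects only the power.

**REMARK 1:** Theorem 2 remains true if the maximum in (4) is restricted to any set known to contain $B$. A user who trusts situation (i) can take $b=0$.

### 3.3 Power Properties

Let $\rho_j$ be the infimum, over $\gamma\in\mathbb R^k$ with $\gamma_j=0$, of the multiple correlation between $Y-\gamma'V$ and $Z$. This measures how far taxon $j$ is from being explained away. In the next assumption the distribution may vary with $n_1$, and $\|\cdot\|_m$ is the $L^m$ norm.

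**ASSUMPTION 2:** $k\le n_1^\tau$ for a fixed $\tau<1/2$. The vector $(Z,V_1,Y)$ has a nonsingular covariance matrix. Every centered linear combination $U$ of its coordinates satisfies $\|U\|_m\le K_m\|U\|_2$ for all $m$, with $K_m$ independent of $n_1$.

The restriction on $k$ also appears in the sure screening theorem for CKF. The sharp constant below comes from the following tail bound.

**LEMMA 2:** *Let $(f_i,g_i)$, $i\le n$, be independent copies of a pair with centered, unit-variance coordinates whose $L^m$ norms are at most $K_m$ for all $m$. Let $\pi$ be an independent uniform permutation. For $\zeta,D>0$, all $n$ above a bound depending only on $\zeta$, $D$ and $(K_m)$, and all $x\ge1$,*

$$P\Big\{\Big|\sum_if_ig_{\pi(i)}\Big|\ge(1+\zeta)x\sqrt n\Big\}\le2e^{-x^2/2}+n^{-D}.$$

**THEOREM 3:** *(a) Fix the distribution, $S$, $w$ and $M\ge2kc_k/q$. Suppose Assumption 1 holds, $(V,Y)$ has finite second moments and $Z$ is relevant. As $n_1\to\infty$, ICF selects every retained non-null taxon with probability tending to one.*

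*(b) Suppose Assumption 2 holds, $k\to\infty$ and $M\ge k^2$. Let $S_1\subset S$ have size $s\ge1$, put $\ell=\log(k/s)$, and assume $\ell/\log\log k\to\infty$. If $n_1\rho_j^2\ge(2+\eta)\ell$ for all $j\in S_1$ and a fixed $\eta>0$, then $E|\hat S\cap S_1|/s\to1$.*

For independent taxa the condition can be expressed through the coefficients. Write $\mu_j=EA_j$, $\sigma_j^2=\mathrm{Var}(L_j)$ and $\sigma_\xi^2=\mathrm{Var}(\xi)$.

**ASSUMPTION 3:** The taxa are independent. For each $m$, $E(A_j^m+|L_j|^m)$ is uniformly bounded. The covariance matrices of $(L_j,A_j)$ have eigenvalues bounded away from zero. The error has a fixed law with all moments and variance $\sigma^2>0$. Finally, the following quantity is bounded away from zero in absolute value:

$$\Delta=\frac{\sum_{j\le k}\{\mathrm{Cov}(L_j,A_j)/\sigma_j^2-\mu_j\}}{\sum_{j\le k}\mu_j}.$$

Every term in the numerator vanishes for a log-normal taxon, so $\Delta$ measures a departure from log-normality.

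**THEOREM 4:** *Suppose Assumption 3 holds, $k\to\infty$, $k\le n_1^\tau$ for a fixed $\tau<1/2$, and $\ell=\log(k/s)$ satisfies $\ell/\log\log k\to\infty$. Fix $\eta\in(0,2)$.*

*(a) Run ICF with equal weights and $M\ge k^2$. If $S_1$ consists of $s$ retained taxa with*

$$n_1\beta_j^2\sigma_j^2\ge(2+\eta)\,\sigma_\xi^2\,\ell,$$

*then $E|\hat S\cap S_1|/s\to1$. The other coefficients are arbitrary.*

*(b) Let $\varepsilon$ be centered normal and $s\to\infty$. Form the support $S^*$ by including each element of $S$ independently with probability $s/k$. On $S^*$ take $\beta_j>0$ with $n_1\beta_j^2\sigma_j^2=(2-\eta)\sigma^2\ell$, and choose $\beta_0$ so that $EY=0$. Any procedure based on $n_1$ copies of $(L,Y)$ that controls the FDR at level $q$ for each such $\beta$ satisfies*

$$\limsup E|\hat S\cap S^*|/s\le q .$$

In the configuration of (b), with either sign of $\eta$, we have $|B|=O(k\sqrt{\ell/n_1})\to0$ and hence $\sigma_\xi/\sigma\to1$. The two parts therefore meet at the constant 2, which is familiar from the sparse sequence model (Arias-Castro and Chen, 2017). ICF attains it without knowing the distributions or observing any absolute abundance.

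## 4. The Dirichlet and Logistic Normal Designs

The simulations for CKF used Dirichlet-multinomial and logistic normal designs. The underlying Dirichlet and logistic normal laws behave very differently once screening fails. In this section the weights are equal and $S$ is fixed.

**PROPOSITION 1:** *(a) If the $A_j$ are independent gamma variables with a common scale, then for every $\beta$, $Y-\beta_S'Z$ is independent of $Z$.*

*(b) Let the $L_j$ and $\varepsilon$ be independent standard normal variables. Let $\beta_1=1$, $\beta_p=-1$, all other coefficients be zero, and $\max(3,1/q)\le k<p$. Write $\Sigma=\mathrm{Cov}(Z)$. For the centered design with $n$ rows, construct fixed-X knockoffs without using $\mathbf Y$, such that $\mathbf Z'(\mathbf Z-\tilde{\mathbf Z})/n\to\varsigma I$ in probability, where $0<\varsigma<2\lambda_{\min}(\Sigma)$. With the Lasso signed max statistic and the knockoff+ threshold, the FDR tends to $1-1/k$ as $n\to\infty$.*

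Part (a) explains the two operations in CKF. For Dirichlet compositions arising from gamma abundances, dividing by the sum and removing the constraint give exactly the coefficients of the absolute abundances, whatever screening has missed.

Part (b) shows that one missed taxon can be disastrous, although the coefficients sum to zero. This does not contradict the guarantee for CKF, which is conditional on missing nothing. The failure is due to compositionality: knockoffs applied to $L_1,\dots,L_k$ would control the FDR in this example. ICF controls it in both cases.

For a unit-scale gamma taxon of shape $\alpha$, the covariance matrix of $(L_j,A_j)$ has diagonal $(\psi'(\alpha),\alpha)$ and off-diagonal entry 1, where $\psi'$ is the trigamma function. Since $\alpha\psi'(\alpha)>1$, the conditions on the taxa in Assumption 3 hold whenever the shapes lie in a compact subset of $(0,\infty)$.

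## 5. Discussion

Renormalization carries information about the coefficient sum that log-ratios lose. An independence condition lets us use it in place of sure screening and the sum-to-zero constraint.

That condition is substantive. If a discarded signal is associated with the retained composition, Assumption 1 will generally fail. The method also treats proportions as positive and observed without error, so it does not address zeros or finite sequencing depth. The comparison in Theorem 4 concerns the selection samples and a given screened set. We report no numerical experiments, and the correction for dependence in Algorithm 1 may be conservative in small studies. Extending the sharp threshold to $k$ proportional to $n_1$ remains open.

## Supporting Information

In S.2–S.5 we write $n$ for $n_1$. The letters $c$ and $C$, when used as constants, may change between lines.

### S.1 Proofs of Theorem 1 and Corollary 1

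**Theorem 1(a).** If $E(d'V\mid X^*)$ is constant, then $\mathrm{Cov}\{f(X^*),V\}d=0$ for every $f$.

Suppose no such $d\ne0$ exists. Then no nontrivial combination of the log-ratios $V_l-V_1$, $l\ge 2$, is constant. Let $g=d'V+\text{const}$ be the residual from the linear regression of $V_1$ on these log-ratios and an intercept. Its coefficients sum to one, so $d\neq0$. A combination $\delta'V$ is uncorrelated with all log-ratios exactly when $\delta$ is a multiple of $d$.

Up to constants, the coordinates of $Z$ span the log-ratios and $\log(w'X^*)-\log X_1^*$. These variables are square-integrable because the log-ratios are. Hence $Z$ is relevant exactly when

$$F(w)=E[g\{\log(w'X^*)-\log X_1^*\}]\neq0 .$$

Since $X^*$ lies in the simplex, $F$ extends holomorphically to $\{\mathrm{Re}\,w_l>0\text{ for all }l\}$. For every nonzero multi-index $r$,

$$\partial^rF(1,\dots,1)=(-1)^{|r|-1}(|r|-1)!\;E\Big[g\prod_l(X_l^*)^{r_l}\Big].$$

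If $F$ vanished identically, the centered variable $g$ would be orthogonal to all polynomials in $X^*$. The Stone–Weierstrass theorem would give $E(g\mid X^*)=0$, a contradiction. So $F$ is a nonzero real-analytic function on $(0,\infty)^k$, and its zero set is Lebesgue-null.

**Theorem 1(b).** Because $R$ is independent of $X^*$, we may replace $d'V$ by $d'L_S$. In the normal case, $d_j=\sigma_j^{-2}$ makes $d'L_S$ independent of the log-ratios.

Conversely, suppose $E(d'L_S\mid X^*)$ is constant with $d\ne0$, and center the $L_j$. Zero correlation with the log-ratios forces $d_j\sigma_j^2$ to be the same for all $j$, so every $d_j$ is nonzero. Let $\chi_j$ be the logarithmic derivative of the characteristic function of $L_j$. It is continuously differentiable near zero.

For $\sum_jt_j=0$ we have $E(d'L_S\,e^{it'L_S})=0$. Thus $\sum_jd_j\chi_j(t_j)=0$ for small such $t$. Take $t=(x,y,-x-y,0,\dots,0)$ and differentiate in $x$ at zero to get

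$$d_1\chi_1'(0)=d_3\chi_3'(-y).$$

The characteristic function of $L_3$ is therefore normal near zero, and so $L_3$ is normal. The same argument applies to every index. ∎

**Corollary 1.** For (a), place any given taxon in a set $S$ of size three that contains a non-normal one. By Theorem 1, some $Z$ is relevant. Every model in the class satisfies Assumption 1, so (3) determines $\beta_S$.

For (b), let $d\in\mathbb R^p$ have $d_j\propto\sigma_j^{-2}$ and sum one, and put $\beta_+=\sum_{j=1}^p\beta_j$. Then

$$\beta'L=(\beta-\beta_+d)'L+\beta_+d'L .$$

The first term is a function of $X$ and is unchanged by $\beta\mapsto\beta+xd$. The second is normal and independent of $X$. For small $x$, the change in its law can be offset by changing $\beta_0$ and the error variance. All $d_j$ are positive, so no coordinate is identified.

For (c), take $x=-2\beta_+$. This only reverses the sign of the centered second term, so the law of $(X,Y)$ is unchanged. The new coefficients are $\beta_j-t$, whose support is the complement of the old one. The two false discovery proportions add up to $1\{\hat S\ne\emptyset\}$, and each has mean at most $q$. ∎

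### S.2 Proofs of Lemma 1 and Theorem 2

At $b=B$ we use the argument of Guan (2024). Condition on $\mathbf Z$. The entries of $\boldsymbol\xi$ remain independent and identically distributed. Since $\mathbf y(B)-\boldsymbol\xi\in N_j$, the $m$th comparison is $D(I,\Pi_m)\ge D(\Pi_m,I)$, where

$$D(\Pi,\Pi')=\mathrm{dist}(\boldsymbol\xi,\Pi H+\Pi'N_j).$$

Replace $\boldsymbol\xi$ by $\Pi_0^{-1}\boldsymbol\xi$ for an independent uniform $\Pi_0$. This preserves its law and changes $D(\Pi,\Pi')$ to $D(\Pi_0\Pi,\Pi_0\Pi')$. Consequently $C_j(B)$ has the law of $T_0$, where

$$T_l=\#\{m\ne l:D(\Pi_l,\Pi_m)\ge D(\Pi_m,\Pi_l)\}$$

and $\Pi_0,\dots,\Pi_M$ are independent and uniform. The $T_l$ are exchangeable.

Suppose $r\ge1$ indices satisfy $1+T_l\le x$. Each pair of them contributes to at least one of their counts. Hence $r(r-1)/2\le r(x-1)$, which gives $r\le2x$. By exchangeability, $P\{1+C_j(B)\le x\}\le2x/(M+1)$. Maximizing over $b$ only increases the count, and Lemma 1 follows.

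Benjamini and Yekutieli (2001, Theorem 1.3) show that the step-up rule with thresholds $qr/(kc_k)$ has FDR at most $q$ for valid p-values under arbitrary dependence. This proves Theorem 2. ∎

### S.3 Proof of Lemma 2

Condition on $\pi$ and list each cycle in the order $i,\pi(i),\pi^2(i),\dots$. From each cycle, delete the term $f_ig_{\pi(i)}$ for which $\pi(i)$ is listed first. When the rows are revealed in the listed order, the remaining terms are martingale differences with conditional variances $f_i^2$. Let $\mathcal M$ be their sum, $[\mathcal M]$ its quadratic variation and $\langle\mathcal M\rangle$ its predictable variation.

For large $n$, the following hold outside an event of probability $n^{-D}$.

- There are at most $n^{1/10}$ cycles. This follows from $E\,2^{\#\text{cycles}}=n+1$.
- All $|f_i|$ and $|g_i|$ are at most $n^{1/10}$, by Markov's inequality.
- Both $\langle\mathcal M\rangle$ and $[\mathcal M]$ are at most $(1+\zeta)n$. Indeed, $\langle\mathcal M\rangle\le\sum_if_i^2$. Both $\sum_i(f_i^2-1)$ and $[\mathcal M]-\langle\mathcal M\rangle$ are martingales with increments bounded in every $L^m$, so their $L^m$ norms are $O(\sqrt n)$ by Burkholder's inequality.

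The deleted terms then total at most $n^{3/10}\le\zeta x\sqrt n/2$ in absolute value.

Following Delyon (2009), we use $e^{y-y^2/6}\le1+y+y^2/3$. This holds because the logarithm of the right side minus that of the left vanishes at zero and has derivative $(y^3/9)/(1+y+y^2/3)$. It yields, for every real $\lambda$,

$$E\exp\{\lambda\mathcal M-\lambda^2[\mathcal M]/6-\lambda^2\langle\mathcal M\rangle/3\}\le1 .$$

Optimize over $\lambda$ of either sign. The probability that $|\mathcal M|\ge(1+\zeta/2)x\sqrt n$ while both variations are at most $(1+\zeta)n$ is at most

$$2\exp\Big\{-\frac{(1+\zeta/2)^2x^2}{2(1+\zeta)}\Big\}\le2e^{-x^2/2}.\qquad ∎$$

### S.4 Proof of Theorem 3

Fix $j$. Let $\mathcal H$ and $\mathcal N$ be the spaces of random variables corresponding to $H$ and $N_j$. Choose orthonormal bases

- $(1,x_1,\dots,x_{k-2})$ of $\mathcal N$;
- $u=(u_1,u_2)'$ of $\mathcal H\ominus\mathcal N$;
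- $v=(v_1,v_2)'$ of $\mathrm{span}(\mathcal N,V_a,Y)\ominus\mathcal N$.

Put $\Gamma=E(uv')$. Assumption 2 guarantees the stated dimensions.

In part (a), for $\beta_j\ne0$, relevance guarantees them and also makes $\Gamma$ nonsingular. To see this, suppose $t_1Y+t_2V_a-\nu$ is uncorrelated with $Z$ for some $\nu\in\mathcal N$. This variable equals $t_1\xi+\delta'V+\text{const}$, with $\delta_j=t_1\beta_j$ and $\sum_l\delta_l=t_1B+t_2$. Relevance gives $\delta=0$, so $t_1=t_2=0$.

For each $b$, write $Y-bV_a=\lambda\theta'v+\nu$ with $\lambda>0$, $\|\theta\|=1$ and $\nu\in\mathcal N$. Up to a constant, $\lambda\theta'v$ has the form $Y-\gamma'V$ with $\gamma_j=0$. Its multiple correlation with $Z$ is $\|\Gamma\theta\|$, so $\|\Gamma\theta\|\ge\rho_j$.

For a uniform permutation $\Pi$, let $Q$ project onto $(N_j+\Pi N_j)^\perp$. For an $n\times2$ matrix $\mathbf f$, let $J(\mathbf f)$ be the length of the projection of $Q\mathbf v\theta$ onto the columns of $Q\mathbf f$. When the inverse exists,

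$$J(\mathbf f)=\|(\mathbf f'Q\mathbf f)^{-1/2}\mathbf f'Q\mathbf v\theta\| .$$

The two squared distances defining $C_j(b)$ are $\lambda^2\{\|Q\mathbf v\theta\|^2-J(\mathbf u)^2\}$ and $\lambda^2\{\|Q\mathbf v\theta\|^2-J(\Pi\mathbf u)^2\}$. Thus $\Pi$ is counted for no $b$ if $J(\mathbf u)>J(\Pi\mathbf u)$ for all the resulting $\theta$.

**Part (a).** For centered unit-variance variables, the terms of $\sum_if_ig_{\pi(i)}$ at fixed points have total expected absolute value at most one. The remaining sum has second moment at most $2n$, since two terms can be correlated only within a 2-cycle. Together with the law of large numbers, this gives $J(\mathbf u)^2/n\to\|\Gamma\theta\|^2$ and $J(\Pi\mathbf u)^2/n\to0$ in probability, uniformly in $\theta$. Since $\Gamma$ is nonsingular, $P_j=2/(M+1)\le q/(kc_k)$ with probability tending to one.

**Part (b).** All bounds below are uniform over $j\in S_1$.

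*Step 1: removing the projection.* Choose $\kappa>0$ with $\tau+2\kappa<1/2$. With probability $1-O(1/n)$, two statements hold simultaneously for all $O(k^2)$ pairs of the basis columns above.

- Each unpermuted inner product is within $n^{1/2+\kappa}$ of its mean. This follows from the Marcinkiewicz–Zygmund and Markov inequalities.
- Each inner product between a centered column and a permuted centered column is at most $n^{1/2+\kappa}$ in absolute value. This is Lemma 2 with $x=\log n$.

Let $\mathbf D$ have columns $\mathbf 1$, $\mathbf x_l$ and $\Pi\mathbf x_l$. On this event,

$$\|\mathbf D'\mathbf D/n-I\|_{\rm op}\le2kn^{\kappa-1/2}\to0 .$$

For any column $\mathbf z$ of $\mathbf u$, $\Pi\mathbf u$ or $\mathbf v$, we have $\|\mathbf D'\mathbf z\|^2\le2kn^{1+2\kappa}$. Therefore $\|(I-Q)\mathbf z\|^2\le4kn^{2\kappa}=o(\sqrt n)$. For both $\mathbf f=\mathbf u$ and $\mathbf f=\Pi\mathbf u$, it follows that

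$$\mathbf f'Q\mathbf f=n\{I+o(1)\},\qquad \mathbf f'Q\mathbf v=\mathbf f'\mathbf v+o(\sqrt n).$$

*Step 2: the original statistic.* The event $\mathcal E=\{\|\mathbf u'\mathbf v-n\Gamma\|_{\rm op}\le\sqrt n\,\ell^{1/4}\}$ depends only on the data. Its probability tends to one by Chebyshev's inequality. On $\mathcal E$ and the event of Step 1,

$$J(\mathbf u)\ge\{1-o(1)\}\{\sqrt n\rho_j-\ell^{1/4}-o(1)\}\ge\{1-o(1)\}\sqrt{(2+\eta)\ell}.$$

*Step 3: the permuted statistic.* The operator norm of a $2\times2$ matrix is at most $1+\zeta$ times the maximum of its bilinear form over a finite set of pairs of unit vectors, depending only on $\zeta$. Apply Lemma 2 to each pair, with $x^2=(2+\eta/2)\ell$. Outside an event of probability $Ce^{-(1+\eta/4)\ell}+C/n$,

$$J(\Pi\mathbf u)\le(1+\zeta)^2\{1+o(1)\}\sqrt{(2+\eta/2)\ell}$$

for all $\theta$. For small fixed $\zeta$, this is eventually below the bound in Step 2.

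*Step 4: selection.* Put $\alpha=qs/(2kc_k)$. Averaging over the $M$ permutations gives

$$E(P_j1_{\mathcal E})\le\frac2{M+1}+Ce^{-(1+\eta/4)\ell}+\frac Cn=o(\alpha).$$

Here we used $\alpha\ge ce^{-\ell}/\log k\ge c/(k\log k)$, $\ell/\log\log k\to\infty$ and $M,n\ge k^2$. By Markov's inequality, $P(P_j>\alpha)\to0$. The fraction of $S_1$ with $P_j\le\alpha$ therefore tends to one in mean. Whenever that fraction is at least one half, Algorithm 1 selects all those taxa. ∎

### S.5 Proof of Theorem 4

**Part (a).** We verify the conditions of Theorem 3(b). Assumption 3 bounds $\mu_j$ and $\sigma_j$ above and away from zero. Put

$$\mu_+=\sum_{j\le k}\mu_j,\qquad G=\log\sum_{j\le k}A_j,\qquad T=\sum_{j\le k}A_j/\mu_+-1 .$$

Then $Z_j=L_j-G$ and $G=\log\mu_++T+r$, where $r=\log(1+T)-T$. The Marcinkiewicz–Zygmund inequality gives $\|T\|_m=O(k^{-1/2})$ for every $m$.

On $\{T\ge-1/2\}$ we have $|r|\le T^2$. On the complement, whose probability decays faster than any power of $k$, Jensen's inequality gives

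$$|r|\le\Big|\sum_{j\le k}\frac{\mu_j}{\mu_+}\log\frac{A_j}{\mu_j}\Big| .$$

The right side has bounded moments. Hence $\|r\|_m=O(1/k)$.

Up to a constant, a linear combination of $(Z,V_1,Y)$ is $z'L+\lambda G+z_0\varepsilon$. If the combination is nontrivial, then $(z,z_0)\ne0$: consider in turn the coefficients of $\varepsilon$, $L_p$ and $L_S$. Replacing $G$ by $T$ gives a sum of independent terms, one for each taxon and one for the error. By Assumption 3, its variance is comparable to $\|z\|^2+\lambda^2/k+z_0^2$. Each centered term has $L^m$ norm at most a constant times its standard deviation, so the same holds for their sum. The remainder $\lambda r$ has norm $O(|\lambda|/k)$, which is negligible in comparison. This verifies Assumption 2 for large $k$.

Next center all variables, and let $\mathcal P$ project onto the span of $Z$. Put

$$\omega=\sum_{j\le k}\sigma_j^{-2},\qquad d_j=\sigma_j^{-2}/\omega,\qquad g=d'L_S .$$

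The variable $g$ has variance $1/\omega\asymp1/k$ and is uncorrelated with the log-ratios. Moreover, $h=G-g=-d'Z$ satisfies

$$\mathrm{Cov}(h,g)=\Delta/\omega+O(k^{-3/2}),\qquad \mathrm{Var}(h)=O(1/k).$$

Therefore $\kappa:=\|\mathcal Pg\|_2\ge ck^{-1/2}$.

For $\gamma$ with $\gamma_j=0$, put $\delta=\beta_S-\gamma$ and $x=\sum_l\delta_l$. Then

$$Y-\gamma'V=\xi+(\delta-xd)'L_S+x(g-R).$$

The middle term is a combination of log-ratios and is orthogonal to $\mathcal Pg$, while $\mathcal P\xi=\mathcal PR=0$. The ratio of the explained to the residual standard deviation is thus at least

$$\frac{\{\sigma_j^2(\beta_j-xd_j)^2+x^2\kappa^2\}^{1/2}}{\sigma_\xi+C|x|}. \tag{5}$$

Let $t=\sigma_\xi\sqrt{(2+\eta)\ell/n}$, so that $\sigma_j|\beta_j|\ge t$. Note that $t/\kappa=O(\sigma_\xi\sqrt{k\ell/n})=o(\sigma_\xi)$.

- If $|x|\le t/\kappa$, then $\sigma_j|xd_j|=O(t/\sqrt k)$. Hence (5) is at least $\{1-o(1)\}t/\sigma_\xi$.
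- If $|x|>t/\kappa$, then (5) is at least $|x|\kappa/(\sigma_\xi+C|x|)$. This increases in $|x|$, so the same bound holds.

Since $t/\sigma_\xi\to0$, we obtain $n\rho_j^2\ge(2+\eta/2)\ell$ eventually. Theorem 3(b) applies.

**Part (b).** Fix $K>2$. Let $\hat S'=\hat S$ if $|\hat S|\le Ks$, and let $\hat S'$ be empty otherwise. On $\{|\hat S|>Ks,\ |S^*|\le2s\}$ the false discovery proportion is at least $1-2/K$. Since $E\big||S^*|-s\big|\le\sqrt s$, it follows that

$$\frac{E|\hat S\cap S^*|}s\le\frac{E|\hat S'\cap S^*|}s+\frac{qK}{K-2}+o(1).$$

Condition on $\mathbf L$ and the other coefficients. Under $j\in S^*$, the log-likelihood ratio of $j\in S^*$ against $j\notin S^*$ is $N(\nu_j^2/2,\nu_j^2)$, where

$$\nu_j^2=\frac{\beta_j^2}{\sigma^2}\sum_i(L_{ij}-EL_j)^2=\{2-\eta+o_P(1)\}\ell .$$

The likelihood ratio therefore exceeds $\Lambda=e^{(1-\eta/4)\ell}$ with probability $o(1)$, uniformly in $j$. This gives

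$$P(j\in\hat S'\mid j\in S^*)\le o(1)+\Lambda P(j\in\hat S'\mid j\notin S^*).$$

Averaging over $j\le k$ and using $|\hat S'|\le Ks$,

$$\frac{E|\hat S'\cap S^*|}s\le o(1)+\frac{\Lambda Ks}{k-s}\to0 .$$

Let $K\to\infty$. ∎

### S.6 Proof of Proposition 1

**Part (a).** With $G=\log\sum_{j\le k}A_j$,

$$Y-\beta_S'Z=\beta_0+BG+\sum_{m>k}\beta_mL_m+\varepsilon .$$

The sum of independent gamma variables with a common scale is independent of their proportions (Lukacs, 1955). The claim follows.

**Part (b).** Let $e_1$ be the first basis vector of $\mathbb R^k$, $1_k$ the vector of ones, $\gamma=e_1-1_k/k$, and $\bar L$ the average of $L_1,\dots,L_k$. Then $Y=\gamma'Z+(\bar L-L_p+\varepsilon)$, and the last term is independent of $Z$. By symmetry, $\Sigma$ has eigenvalue one on $1_k^\perp$ and eigenvalue $\lambda=k\,\mathrm{Var}(G-\bar L)>0$ on $1_k$.

The augmented Gram matrix has a positive definite limit, and the limiting least squares solution is $(\gamma,0)$. By strong convexity, the Lasso coefficients and residual correlations converge in probability, uniformly in the penalty $t$. Denote the limiting coefficients by $(b,\tilde b)$ and the limiting correlations by $(r,\tilde r)$. They are continuous in $t$, symmetric in $j=2,\dots,k$, and satisfy

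$$r-\tilde r=\varsigma(\gamma-b+\tilde b),\qquad r+\tilde r=(2\Sigma-\varsigma I)(\gamma-b-\tilde b).$$

Let $t_0>0$ be the supremum of the penalties at which some $b_j$ or $\tilde b_j$ with $j\ge2$ is nonzero. For $t\ge t_0$, put $x=b_1+\tilde b_1$. Then

$$r+\tilde r=(2-\varsigma)(1-x)\gamma-(2\lambda-\varsigma)x\,1_k/k .$$

The Lasso optimality conditions give $x(r_1+\tilde r_1)\ge0$, which forces $0\le x\le1$. For $j\ge2$, both $r_j+\tilde r_j$ and $r_j-\tilde r_j=-\varsigma/k$ are then negative. Hence $|\tilde r_j|<|r_j|\le t$.

By continuity and the definition of $t_0$, there is $t_1<t_0$ with two properties. First, $t-|\tilde r_j|$ is bounded away from zero for all $t\ge t_1$ and $j\ge2$. Second, some coefficient with index $j\ge2$ is nonzero at $t_1$. That coefficient must be an original, and by symmetry all of $b_2,\dots,b_k$ are nonzero there. With probability tending to one, every null taxon thus enters the path before its knockoff.

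Taxon 1 enters first of all. Indeed, the initial correlations are $\gamma$ and $(1-\varsigma)\gamma$, with $|1-\varsigma|<1$ and $k\ge3$. All $k$ statistics are therefore positive with probability tending to one. Since $1/k\le q$, knockoff+ then selects all $k$ taxa, of which $k-1$ are null. ∎
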